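\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathscr S}
\newcommand{\sG}{\mathscr G}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Signed Weights Make Collaborative Inference Near-Optimal on Every Connected Undirected Network}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent In the scheme of Biau, Bleakley and Cadre, $N$ agents estimate a mean from streams of i.i.d.\ data. Each agent stores one number and, at every synchronous round, replaces it by a linear combination of its own number, its neighbors' numbers and a new observation. With stochastic weights the agents trail the centralized estimate by about $N$ rounds at best, even on Ramanujan graphs. We prove that this loss is due to the signs of the weights. On every connected undirected network, the same recursion with constant real weights, computed from the graph, trails by at most twice the average distance plus an arbitrarily small constant. For Gaussian data, no protocol of any kind trails by less than the average distance. The communication matrix needs at most two negative entries, and some agents must subtract their observations. The weights can be very large; an explicit variant has delay at most $2D+1$ and weights of size $N^{\mathrm O(D)}$, where $D$ is the diameter. When a directed network of indegree $d$ may be chosen freely, the same recursion attains the optimal delay $\log_dN$ up to an additive constant, for every $N$. The results extend to decentralized stochastic gradient descent on a common smooth, strongly convex risk, which reaches the centralized rate after $\mathrm O(D\log N)$ rounds for a fixed condition number.
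\medskip

\noindent\emph{Index Terms} --- Distributed estimation, consensus, signed weights, transient time, inverse spectral problem, de Bruijn graph.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62F12, 68W15, 15A29.
\end{abstract}

\section{Introduction}

Many decentralized learning algorithms repeat a single step: each agent mixes its estimate with those of its neighbors and corrects the result with a fresh observation. This step uses one register per parameter, one broadcast per round, and no routing. The statistical question is how much it loses against an observer who sees all the data.

\citet{BBC} made this question precise for the mean. They showed that the recursion with a stochastic matrix $A$ is asymptotically efficient exactly when $A$ is irreducible, aperiodic and bistochastic. If $A$ is also symmetric, the efficiency after $t$ rounds is $1-\sS(A)/t+\mathrm o(1/t)$, where $\sS(A)=\sum(1-\gamma^2)^{-1}$ is a sum over the nontrivial eigenvalues. Thus $\sS(A)$ is the number of rounds by which the agents trail the central observer, and we call it the \emph{delay}. It is always at least $N-1$. It is of order $N$ on Ramanujan graphs, and of order $N^2$ for the usual weights on a path. A similar factor appears in decentralized stochastic gradient descent, whose worst-case transient time with bistochastic weights is of order $N$ divided by the squared spectral gap \citep{POP}.

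These delays are much longer than the time that information needs to cross the network, which is of order $\log N$ on a Ramanujan graph and $N$ on a path. The known ways to reduce them change the algorithm. One can add momentum \citep{Ol17}, alternate minibatches with several rounds of gossip \citep[see][for a recent nearly optimal method]{KAK}, use a sequence of different matrices \citep{HJOV,Ta23}, or relay partial sums along a spanning tree with a register for each link \citep{Vo21}. Tree relays already give delays proportional to the diameter. There is also evidence that some such change is needed. A smooth, time-invariant iteration without extra memory that starts from the raw values takes order $N^2$ rounds to average them on a path \citep{OT11b}. This covers the averaging matrices with negative entries of \citet{XB}.

We show that the algorithm can be kept as it is. It suffices to let each agent multiply its observation by a constant gain of its own, and to allow both weights and gains to be negative. The mixing step then conserves a \emph{signed} combination of the agents' values. On every connected undirected network, this brings the delay within a factor two of a lower bound that holds for all protocols, whatever their memory and bandwidth. Distances therefore determine the best achievable performance, and expansion plays no separate role.

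Our starting point is an observation of \citet{OT11a}: consensus is very fast when every agent nearly copies its parent in a tree, and the resulting imbalance can be undone by rescaling the inputs. With positive weights the rescaling factors are huge, so every fresh observation ruins the estimate. The new step is a cancellation at the root which makes these factors tiny instead. Its cost is numerical, since the weights depend on the whole graph and some of them are large.

Section 2 defines the model and gives the lower bounds. Section 3 contains the main theorem and a variant with explicit weights. Section 4 determines the optimal tradeoff between degree and delay when the network can be designed. Section 5 treats stochastic gradient descent. All proofs are in Section 6.

\section{The model}

Let $\sG$ be a strongly connected directed graph on $\{1,\dots,N\}$, $N\ge2$. An edge from $j$ to $i$ means that $i$ hears $j$. The graph is \emph{undirected} if every edge is present in both directions. Write $\rho(j,i)$ for the distance from $j$ to $i$ and $D$ for the diameter, and set
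$$\bar\rho_i=\frac1N\sum_{j=1}^N\rho(j,i),\qquad \bar\rho=\frac1N\sum_{i=1}^N\bar\rho_i .$$
At time $t\ge1$, agent $i$ observes $X_t^{(i)}$. These variables are i.i.d., with mean $\theta$ and variance $\sigma^2\in(0,\infty)$, and $\mathbf X_t$ denotes the vector of observations at time $t$. The letter $C$ and the notation $\mathrm O(\cdot)$ refer to absolute constants unless stated otherwise.

A \emph{scheme} on $\sG$ is a pair of real $N\times N$ matrices $(A,B)$ such that $B=\mathrm{diag}(b_1,\dots,b_N)$, $A\one=\one$, and $a_{ij}=0$ unless $i=j$ or $i$ hears $j$. Agent $i$ stores and broadcasts the $i$-th coordinate of
\begin{equation}\label{rec}
\mathbf Z_t=A\mathbf Z_{t-1}+B\mathbf X_t,\qquad \mathbf Z_0=0 .
\end{equation}
Put $W_k=A^kB$. Then $W_k(i,j)$ is the weight that agent $i$ gives to an observation made by $j$ exactly $k$ rounds earlier. The agent's estimate is
$$\hat\theta^{(i)}_t=\frac{Z^{(i)}_t}{n^{(i)}_t},\qquad n_t^{(i)}=\sum_{k=0}^{t-1}\sum_{j=1}^NW_k(i,j).$$
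It is defined, and unbiased, whenever the deterministic number $n_t^{(i)}$ is nonzero. The procedure of \citet{BBC} is the case where $A$ is stochastic and $B=NI_N$.

The \emph{performance ratio} and the \emph{delay} of agent $i$ are
$$\tau_t^{(i)}=\frac{\sigma^2/(Nt)}{\E(\hat\theta_t^{(i)}-\theta)^2},\qquad
\sS_i=\frac1N\sum_{k\ge0}\sum_{j=1}^N\big(1-W_k(i,j)\big)^2 .$$
The delay of the scheme is $\sS=\frac1N\sum_i\sS_i$.

\begin{pro}\label{delay}
If $\sS_i<\infty$, then for all $t>\sS_i$ the estimate $\hat\theta_t^{(i)}$ is defined and $\tau_t^{(i)}\ge1-\sS_i/t$. Moreover, $t(1-\tau_t^{(i)})\to\sS_i$ as $t\to\infty$.
\end{pro}

The ratio $\tau_t$ of \citet{BBC} is the harmonic mean of the $\tau_t^{(i)}$, so $t(1-\tau_t)\to\sS$. In particular, $\sS$ extends their coefficient $\sS(A)$.

Two lower bounds frame the problem. The first is the elementary fact that information travels one edge per round; see \citet{CSMS} for a study of the unavoidable loss in decentralized testing. By a \emph{protocol} we mean any rule in which, at each round, agents send arbitrary messages along the edges of $\sG$.

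\begin{pro}\label{cone}
Suppose the observations are Gaussian. For every protocol, every agent $i$ and every $t\ge D$, we have $\inf_{\theta\in\mathbb R}\tau_t^{(i)}\le1-\bar\rho_i/t$.
\end{pro}

The second bound explains the factor $N$.

\begin{pro}\label{sign}
If $\sS<\infty$, then the gains are nonzero, $\sum_j1/b_j=1$, and
$$\sS\ge\frac1N\bigg(\frac{N}{\sum_j1/|b_j|}-1\bigg)_+^2 .$$
In particular, $\sS\ge N-2$ for every scheme whose gains all have the same sign, and for every scheme whose matrix $A$ is nonnegative.
\end{pro}

So in any scheme with delay below $N-2$, some agents add their observations while others subtract them.

\section{Arbitrary undirected networks}

Three agents on a path show how this can work. Take
$$A=\begin{pmatrix}0&1&0\\1&1&-1\\0&1&0\end{pmatrix},\qquad B=\mathrm{diag}(1,1,-1).$$
The outer agents copy the middle one. The first adds its observation and the third subtracts its own. When the middle agent takes the difference of their values, the two copies of its old value cancel, and both observations arrive with weight $+1$. Indeed $W_k=\one\one^\top$ for $k\ge2$.

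This example relies on symmetry. Our main result is that the cancellation can be arranged on any graph.

\begin{theo}\label{main}
Let $\sG$ be connected and undirected, and let $0<\varepsilon\le1$. There is a scheme on $\sG$, whose matrix $A$ has at most two negative entries, such that
$$\sS\le2\min_i\bar\rho_i+\varepsilon\le2\bar\rho+\varepsilon
\qquad\text{and}\qquad \sS_i\le3\bar\rho_i+\varepsilon\quad\text{for every }i.$$
Moreover, there are integers $0\le\ell_{ij}\le2D$ such that, for all $i$, $j$ and $k\ge0$,
\begin{equation}\label{step}
\big|W_k(i,j)-\one_{\{k\ge\ell_{ij}\}}\big|\le\varepsilon\,(1+1/D)^{-k}.
\end{equation}
\end{theo}

By Proposition \ref{cone}, one scheme thus puts every agent, up to $\varepsilon$, within a factor three of the best delay that any protocol could give it. Inequality \eqref{step} says that recursion \eqref{rec} imitates a protocol that carries every observation to a central vertex and back, although no agent has a register in which to keep the two directions apart. The factor two is the usual cost of routing through a median \citep{Wo80}. We do not know whether the constants two and three can be lowered.

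On a connected Ramanujan graph of degree at least three, the diameter is $\mathrm O(\log N)$, so the delay falls from order $N$ to $\mathrm O(\log N)$. The same bound holds on a balanced binary tree, which is a very poor expander. On a path the delay falls from order $N^2$ to $N/2+\varepsilon$, against the lower bound $\bar\rho=(N^2-1)/(3N)$. This is consistent with \citet{OT11b}, whose setting corresponds to equal gains.

Theorem \ref{main} assumes exact arithmetic and gives no bound on the weights. The next result gives such a bound, with the diameter in place of the average distance.

\begin{theo}\label{explicit}
On every connected undirected graph there is an explicit scheme, with at most two negative entries in $A$, that satisfies \eqref{step} with $\varepsilon=1$ and has $\max_i\sS_i\le2D+1$. All entries of $A$, $B$ and $B^{-1}$ are at most $N^{CD}$ in absolute value.
\end{theo}

The triangle inequality gives $\max_i\bar\rho_i\ge D/2$, so this is the optimal order for the worst agent. Suppose that every stored value is rounded with error at most $\zeta$ at each round. Since $A^k=W_kB^{-1}$, each coordinate of $\mathbf Z_t$ changes by at most $2t\zeta\sum_j1/|b_j|$. For bounded observations, registers of $\mathrm O(D\log N+\log t)$ bits therefore suffice, which is $\mathrm O(\log^2N+\log t)$ on an expander. By Proposition \ref{sign}, the factor $\sum_j1/|b_j|$ must be large in any scheme with $\sS\ll N$.

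\section{The optimal network of given degree}

\citet{BBC} measure communication by the maximal indegree and study its tradeoff with the delay. If the network can be chosen, and may be directed, this tradeoff can be determined up to an additive constant.

\begin{theo}\label{degree}
Let $N\ge2$, $d\ge2$ and $T=\lceil\log_dN\rceil$.
\begin{enumerate}
\item[$(i)$] If each agent hears at most $d$ other agents, then $\bar\rho_i\ge T-4$ for every $i$.
\item[$(ii)$] There is a directed network on $N$ agents, with indegrees at most $d$ and outdegrees at most $2d$, and a scheme on it such that $\sS_i\le T+6$ for every $i$. The matrix $A$ has integer entries in $[-d,d]$, the entries of every $W_k$ lie in $[-1,1]$, and $W_k=\one\one^\top$ for all $k\ge T$.
\end{enumerate}
\end{theo}

For Gaussian data, the best delay over all networks of indegree $d$ and all protocols is therefore $\log_dN+\mathrm O(1)$. Unlimited memory and bandwidth would save at most ten rounds over recursion \eqref{rec}. Here the numbers $1/|b_j|$ are at most $dN$, so the scheme is also numerically mild.

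The network is a partial line digraph \citep{FL} of a de Bruijn graph. For $N=d^T$, \citet{DCZ} showed that uniform de Bruijn weights average a single batch of values in $T$ steps. In the streaming problem, those weights have delay at least $N-2$ by Proposition \ref{sign}. The signs allow a new batch to enter at every round without disturbing the estimates.

\section{Beyond the mean}

Let $f$ be a $\mu$-strongly convex function on a Euclidean space, with $L$-Lipschitz gradient and minimizer $\theta$, and put $\kappa=L/\mu$. All agents start from the same point $x_0$ and run
\begin{equation}\label{sgd}
x_{t+1}^{(i)}=\sum_{j=1}^Na_{ij}x_t^{(j)}-\gamma_t\,\frac{b_i}{N}\,g_t^{(i)},\qquad t\ge0 .
\end{equation}
Given the past, the vectors $g_t^{(i)}$ are independent, with mean $\nabla f(x_t^{(i)})$ and total variance at most $\sigma^2$. This is ordinary decentralized stochastic gradient descent, except that agents with $b_i<0$ step uphill.

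We assume that, for some $\Lambda\ge1$,
\begin{equation}\label{lat}
|1-W_k(i,j)|\le9\,(1+1/\Lambda)^{-k}\qquad\text{for all }i,j,k .
\end{equation}
This holds with $\Lambda=D$ for the schemes of Theorems \ref{main} and \ref{explicit}, and with $\Lambda=T$ for that of Theorem \ref{degree}.

\begin{theo}\label{sgdthm}
There is an absolute constant $C_0$ with the following property. Assume \eqref{lat}, and set
$$t_0=\lceil C_0\kappa^2\Lambda\rceil,\qquad t_1=\lceil t_0\log(Nt_0)\rceil,\qquad
\gamma_t=\frac{8}{\mu\max(t_0,\,t-t_1)} .$$
Then, for every agent $i$ and all $t\ge2t_1$,
$$\E\|x_t^{(i)}-\theta\|^2\le\frac{5\|x_0-\theta\|^2+72\,\sigma^2/\mu^2}{Nt}.$$
\end{theo}

On every connected undirected network, the centralized rate $1/(Nt)$ is thus reached, up to a constant factor, after $\mathrm O(\kappa^2D\log(\kappa N))$ rounds. We have not optimized the dependence on $\kappa$. Agents with different objectives, prescribed directed networks and asynchronous updates are not covered by our results.

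\section{Proofs}

\subsection{Proofs of Propositions \ref{delay}, \ref{cone} and \ref{sign}}

\emph{Proposition \ref{delay}.} Let $w\in\mathbb R^{Nt}$ list the weights $W_k(i,j)$ with $k<t$, and let $y=\one-w$. Then $\|y\|^2$ increases to $N\sS_i$ as $t\to\infty$. If $t>\sS_i$, then $\|y\|<\|\one\|$, so $n_t^{(i)}=\langle w,\one\rangle>0$. By independence, $\tau_t^{(i)}=\langle w,\one\rangle^2/(Nt\|w\|^2)$. Hence $Nt(1-\tau_t^{(i)})$ is the squared distance from $\one$, or equivalently from $y$, to the line $\mathbb Rw$:
$$Nt(1-\tau_t^{(i)})=\|y\|^2-\langle y,w\rangle^2/\|w\|^2 .$$
This gives the inequality. The first $Nt$ terms of a square-summable sequence have sum $\mathrm o(\sqrt t)$. So $\langle y,w\rangle=\mathrm o(\sqrt t)$ while $\|w\|^2\sim Nt$, which gives the limit.

\medskip\noindent
\emph{Proposition \ref{cone}.} At time $t$, agent $i$ can depend on $X_s^{(j)}$ only if $s\le t-\rho(j,i)$. There are $N(t-\bar\rho_i)$ such observations. The minimax quadratic risk for the mean of $n$ Gaussian observations is $\sigma^2/n$.

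\medskip\noindent
\emph{Proposition \ref{sign}.} If $\sS<\infty$, then $A^kB\to\one\one^\top$. Hence $b_j\ne0$ and $(A^k)_{ij}\to1/b_j$. As $A^k\one=\one$, we get $\sum_j1/b_j=1$. Keep only the terms of $\sS$ with $k=0$ and $i=j$. Jensen's inequality and the inequality between arithmetic and harmonic means give
$$\sS\ge\frac1{N^2}\sum_j(|b_j|-1)_+^2\ge\frac1N\Big(\frac1N\sum_j|b_j|-1\Big)_+^2\ge\frac1N\Big(\frac N{\sum_j1/|b_j|}-1\Big)_+^2.$$
If $A$ is nonnegative, or if the gains have one sign, then all gains are positive. The bound becomes $(N-1)^2/N\ge N-2$.

\subsection{A reduction on trees}

Both constructions of Section 3 use a spanning tree of $\sG$ with a root $o$. There are two cases, indexed by $\omega\in\{0,1\}$. If $\omega=0$, the root is an agent. If $\omega=1$, it is a fictitious vertex subdividing an edge of the tree.

Let $V$ be the set of agents other than $o$. Let $\delta(v)$ be the depth of $v$, with $\delta(o)=0$, and assume that $\delta\le D$. The children of $o$ are called \emph{heads}, and their subtrees \emph{branches}. We write $r(v)$ for the head of the branch containing $v$, and $e\in\mathbb R^V$ for the indicator of the heads.

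Suppose we are given:
\begin{itemize}
\item a nonnegative matrix $Q$ on $V$, supported on the diagonal and on the edges within branches, such that $\alpha=\one-Q\one$ is positive at the heads and zero elsewhere;
\item nonzero numbers $(p_v)_{v\in V}$ with $p_iQ_{ij}=p_jQ_{ji}$, negative on one branch and positive on the others, such that the numbers $c_v=p_v\alpha_v$ sum to $\omega$.
\end{itemize}
Define
\begin{equation}\label{defA}
A=\begin{pmatrix}1&c^\top\\ \alpha&Q\end{pmatrix}\quad\text{if }\omega=0,\qquad\qquad A=Q+\alpha c^\top\quad\text{if }\omega=1,
\end{equation}
where, for $\omega=0$, the first row and column belong to $o$. Then $A\one=\one$, and $A$ has at most two negative entries. It respects the graph, because the two heads are adjacent when $\omega=1$. Put
$$R=1+1/D,\qquad G(z)=(I-zQ)^{-1},\qquad u(z)=zG(z)\alpha .$$
The function $u_v$ describes how a value sent by the root reaches $v$, and $c^\top u$ describes how it returns to the root.

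\begin{lem}\label{red}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1$ and $\vartheta=c_0\eta/D^2$. Suppose that for all complex $|z|\le R$, the matrix $G(z)$ exists and, for all $i,j\in V$,
\begin{equation}\label{three}
|u_i(z)-z^{\delta(i)}|\le\vartheta,\qquad|c^\top u(z)-\omega z|\le\vartheta,\qquad|G_{ij}(z)/p_j|\le\vartheta .
\end{equation}
Set $p_o=1$ and $\ell_{ij}=\delta(i)+\delta(j)-\omega$. Then there is $b\in[1/2,2]$ such that the gains $b_j=b/p_j$ give
\begin{equation}\label{concl}
\big|W_k(i,j)-\one_{\{k\ge\ell_{ij}\}}\big|\le\eta R^{-k}
\quad\text{and}\quad
\sS_i\le\frac1N\sum_j\ell_{ij}+3\eta(D+1).
\end{equation}
\end{lem}

\begin{proof}
Since $p_iG_{ij}=p_jG_{ji}$, we have
\begin{equation}\label{recip}
\big(zc^\top G(z)\big)_j=p_ju_j(z).
\end{equation}
If $\omega=0$, put $u_o=1$ and extend $G$ by a zero row and column at $o$. The Schur complement formula (for $\omega=0$) and the Sherman--Morrison formula (for $\omega=1$) give, for small $z\neq0$,
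$$(I-zA)^{-1}_{ij}=G_{ij}(z)+\frac{z^{-\omega}u_i(z)u_j(z)\,p_j}{F(z)},\qquad
F(z)=\begin{cases}1-z-zc^\top u(z),&\omega=0,\\ 1-c^\top u(z),&\omega=1.\end{cases}$$
As $(I-Q)\one=\alpha$, we have $u(1)=\one$, so $F(1)=0$. Thus $\Phi(z)=F(z)/(1-z)$ is holomorphic on a neighborhood of the disc $|z|\le R$. By \eqref{three}, $|F(z)-(1-z)|\le2\vartheta$. On the circle $|z|=R$ we have $|1-z|\ge1/D$, so the maximum principle gives $|\Phi-1|\le2D\vartheta\le1/2$ on the disc.

Take $b=\Phi(1)$, which is real. Then
$$\sum_{k\ge0}z^k\big(W_k(i,j)-\one_{\{k\ge\ell_{ij}\}}\big)=\frac{b\,G_{ij}(z)}{p_j}+\frac{H(z)-z^{\ell_{ij}}}{1-z},
\qquad H=\frac{b\,z^{-\omega}u_iu_j}{\Phi}.$$
The function $H$ is holomorphic on the disc, since $u_i(0)=0$ for $i\in V$, and $H(1)=1$. So the right-hand side is holomorphic on the disc. Because $R^D\le3$, we have $H=z^{\ell_{ij}}+\mathrm O(D\vartheta)$ on the circle, and the right-hand side is $\mathrm O(D^2\vartheta)$ there. This is at most $\eta$ if $c_0$ is small. Cauchy's estimate gives the first part of \eqref{concl}.

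It follows that $(1-W_k(i,j))^2\le\one_{\{k<\ell_{ij}\}}+3\eta R^{-k}$. Since $\sum_kR^{-k}=D+1$, the second part follows.
\end{proof}

The third condition in \eqref{three} requires $p$, and hence $c$, to be large. The second requires the return signal to be small nonetheless. We now satisfy both, in two different ways.

\subsection{Proof of Theorem \ref{explicit}}\label{secexp}

Take any spanning tree of diameter at most $2D$, for instance a shortest-path tree. Write its diameter as $2h-\omega$ with $\omega\in\{0,1\}$, so that $1\le h\le D$. Place $o$ at the midpoint of a longest path. The maximal depth is then $h$, and it is attained in at least two branches. Let $r_-$ be the head of one of them.

Let $\beta>0$ be small and $q=\beta/(1-\beta)$. A \emph{leaf} is a vertex without children. For $v\in V$, set
$$m_v=\sum_{l}q^{\,h-\delta(l)},$$
where the sum is over the leaves $l$ of the subtree rooted at $v$. Then $q^{h-\delta(v)}\le m_v\le N$. If $v$ is not a leaf, $m_v$ is the sum of the values of $m$ at its children.

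Each $v\in V$ gives weight $1-\beta$ to its parent and weight $\beta m_{v'}/m_v$ to each child $v'$. A leaf gives weight $\beta$ to itself. This defines $Q$, with $\alpha=(1-\beta)e$. Set
$$p_v=s_{r(v)}\,q^{\,\delta(v)-h-1/2}\,m_v .$$
For any numbers $s_r$ we have $p_iQ_{ij}=p_jQ_{ji}$, and $c_r=Ks_rm_r$ at each head $r$, where $K=(1-\beta)q^{1/2-h}\ge2$. Choose $s_r=1$ for $r\ne r_-$, and
$$s_{r_-}=-\frac{\sum_{r\ne r_-}m_r-\omega/K}{m_{r_-}},$$
so that $\sum_rc_r=\omega$. Since two branches reach depth $h$, the numerator lies in $[1/2,N]$ and the denominator in $[1,N]$. Therefore
\begin{equation}\label{sizes}
\frac{q^{-1/2}}{2N}\le|p_v|\le N^2q^{-h}\ \text{ for all }v\in V,\qquad|p_l|\le Nq^{-1/2}\ \text{ for leaves }l.
\end{equation}

We now check \eqref{three} for $|z|\le R$, assuming that $\beta N$ is smaller than a suitable absolute constant. Matrix norms are maximal absolute row sums. Let $P$ be the matrix on $V$ in which each vertex other than a head gives weight one to its parent. Then $P^h=0$, so $\|(I-zP)^{-1}\|\le3N$. As $\|Q-P\|\le2\beta$, the matrix $G(z)$ exists and $\|G(z)\|\le6N$. With \eqref{sizes}, this gives
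$$G_{ij}(z)/p_j=\mathrm O(N^2\sqrt\beta).$$
Applying $I-zQ$ to the vector $(z^{\delta(v)})_{v\in V}$ gives $z\alpha+\mathrm O(\beta)$ in every coordinate. Hence
$$u_v(z)=z^{\delta(v)}+\mathrm O(N\beta).$$

It remains to prove the cancellation. Away from the leaves, the depth under $Q$ performs the same biased random walk in every branch. To use this, let
$$\phi=\frac{2(1-\beta)z}{1+\sqrt{1-4\beta(1-\beta)z^2}}=z+\mathrm O(\beta),$$
which solves $\phi=z(1-\beta+\beta\phi^2)$. The vector $\psi_v=\phi^{\delta(v)}$ has entries $\mathrm O(1)$, and
$$\big((I-zQ)\psi\big)_v=z\alpha_v+z\beta(\phi-1)\psi_v\one_{\{v\text{ is a leaf}\}} .$$
Multiply on the left by $c^\top G(z)$. Using \eqref{recip} and $c^\top\psi=\omega\phi$, we obtain
$$\omega\phi=c^\top u(z)+\beta(\phi-1)\sum_{l\text{ leaf}}p_l\,u_l(z)\,\psi_l .$$
Only the values of $p$ at the leaves appear in the last sum. By \eqref{sizes},
$$c^\top u(z)=\omega z+\mathrm O(N^2\sqrt\beta).$$

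Thus, for any $\eta\in(0,1]$, Lemma \ref{red} applies with $\beta=c_1\eta^2N^{-8}$, where $c_1$ is a small absolute constant. We have $\ell_{ij}\le2D$, and $\eta=1/(3D+3)$ gives $\sS_i\le2D+1$. For this choice, $1/q=\mathrm O(N^{10})$. The bounds on $A$, $B$ and $B^{-1}$ follow from \eqref{sizes}.

\subsection{Proof of Theorem \ref{main}}

The root must now be a median, so its branches may have very different depths. We make the shallow branches reproduce exactly the response of the deepest one. The tool is a variant of the inverse spectral construction of \citet{Du89}, in which different subtrees may share eigenvalues. For a finite measure $\nu$ on $\mathbb R$, write $S_\nu(\zeta)=\int(\zeta-\xi)^{-1}\nu(\mathrm d\xi)$.

\begin{lem}\label{inv}
Let $\nu$ be a positive measure consisting of exactly $k\ge1$ atoms, all in $(0,\infty)$. Consider a rooted forest with at least $k$ vertices, in which every path from a root to a leaf has at most $k$ vertices. There exist numbers $w_r>0$, indexed by the roots, and a nonnegative symmetric matrix $M$, whose nonzero off-diagonal entries correspond exactly to the edges of the forest, such that
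$$\sum_rw_r\,(\zeta I-M)^{-1}_{rr}=S_\nu(\zeta).$$
\end{lem}

\begin{proof}
We use induction on $k$. Let $n_r$ be the size of the tree rooted at $r$, and let $k_r=\min(n_r,k)$. Since $\sum_rk_r\ge k$, we can assign $k_r$ distinct atoms of $\nu$ to each root $r$ so that every atom is used. Share the mass of each atom equally among the roots that use it. This writes $\nu=\sum_rw_r\nu_r$, where $w_r>0$ and $\nu_r$ is a probability measure with exactly $k_r$ atoms. It suffices to construct, on each tree, a matrix with $(\zeta I-M)^{-1}_{rr}=S_{\nu_r}(\zeta)$.

The function $S_{\nu_r}$ has one simple zero between any two consecutive atoms, and its derivative there is negative. Partial fractions give
$$1/S_{\nu_r}(\zeta)=\zeta-a_r-S_{\nu'_r}(\zeta),$$
where $a_r>0$ is the mean of $\nu_r$, and $\nu_r'$ is a positive measure with $k_r-1$ atoms in $(0,\infty)$. Put $M_{rr}=a_r$.

Every path from $r$ to a leaf has at most $k_r$ vertices. If $k_r=1$, the tree is a single vertex and we are done. Otherwise, removing $r$ leaves a forest that satisfies the hypotheses with $k_r-1$ in place of $k$. Apply the induction hypothesis to this forest and to $\nu_r'$. This gives a matrix on the forest, and weights $w'_v$ at the children $v$ of $r$. Set $M_{rv}=M_{vr}=\sqrt{w_v'}$. By the Schur complement formula, $(\zeta I-M)^{-1}_{rr}=(\zeta-a_r-S_{\nu_r'}(\zeta))^{-1}$, as required.
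\end{proof}

\noindent\textbf{Choice of the root.} Let $o$ minimize $\bar\rho_o$, and take a shortest-path tree rooted at $o$. If the branch of a head $r$ has $n_r$ vertices, then the tree distances from $r$ sum to $N\bar\rho_o+N-2n_r$. Minimality of $\bar\rho_o$ forces $n_r\le N/2$.

Let $h\le D$ be the maximal depth, attained in the branch of $r_-$. Call the root \emph{good} if the other branches contain at least $h$ vertices in total, that is, if $N-1-n_{r_-}\ge h$. Since $h\le n_{r_-}\le N/2$, this fails only when $h=n_{r_-}=N/2$. In that case the branch of $r_-$ is a path. The vertex $r_-$ is then also a minimizer, and the same tree is a shortest-path tree for it, so we move the root to $r_-$. If the new root is not good either, then the branch containing the old root is also a path with $N/2$ vertices hanging from the new root. The whole tree is then a path with $N=2h$ vertices.

\medskip\noindent
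\textbf{The case of a good root.} Here $\omega=0$. Fix a probability measure $\nu$ with $h$ atoms in $(0,\infty)$. Apply Lemma \ref{inv} twice with this measure: once to the branch of $r_-$, and once to the forest of all the other branches. Change the sign of $w_{r_-}$. We obtain a matrix $M$ on $V$, block diagonal over the branches, with
\begin{equation}\label{cancel}
\sum_rw_r(\zeta I-M)^{-1}_{rr}=0\qquad\text{identically in }\zeta .
\end{equation}

For small $\beta>0$, let $x(z)=(I-z\beta M)^{-1}e$ and $x=x(1)$. Expanding in powers of $\beta$ gives, uniformly in $|z|\le R$,
\begin{equation}\label{expand}
x_v(z)=(z\beta)^{\delta(v)-1}\big(\Pi_v+\mathrm o(1)\big)\qquad\text{as }\beta\to0 .
\end{equation}
Here $\Pi_v>0$ is the product of the entries of $M$ along the path from $r(v)$ to $v$. In particular, $x_v>0$. For $K>0$, define
$$Q_{ij}=\beta M_{ij}x_j/x_i,\qquad p_v=Kw_{r(v)}x_v^2 .$$
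Then $Q$ is nonnegative and $p_iQ_{ij}=p_jQ_{ji}$. From $x=e+\beta Mx$ we get $\alpha_v=e_v/x_v$, and so $c_r=Kw_rx_r$ at each head. As $Q$ is diagonally similar to $\beta M$, the matrix $G(z)$ exists for $|z|\le R$ when $\beta$ is small, and $u_v(z)=zx_v(z)/x_v$. By \eqref{cancel},
$$c^\top u(z)=Kz\sum_rw_r(I-z\beta M)^{-1}_{rr}=0 .$$
At $z=1$ this gives the required identity $\sum_rc_r=0$. It also gives the second condition in \eqref{three}, for every $K$. By \eqref{expand}, the first condition holds once $\beta$ is small enough. Fix such a $\beta$. Since $G$ does not depend on $K$, the third condition holds once $K$ is large enough.

Apply Lemma \ref{red} with $\eta=\varepsilon/(3D+3)$. This yields \eqref{step} with $\ell_{ij}=\rho(i,o)+\rho(j,o)$, and
$$\sS_i\le\rho(i,o)+\bar\rho_o+\varepsilon .$$
Averaging over $i$ gives $\sS\le2\bar\rho_o+\varepsilon$. Averaging the inequality $\rho(i,o)\le\rho(i,j)+\rho(j,o)$ over $j$ gives $\rho(i,o)\le\bar\rho_i+\bar\rho_o$. Hence $\sS_i\le3\bar\rho_i+\varepsilon$.

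\medskip\noindent
\textbf{The remaining case.} The tree is a path with $2h$ vertices, and $\min_i\bar\rho_i=h/2$. Apply the construction of Section \ref{secexp} to this path, with $\omega=1$ and $\eta=\varepsilon/(3D+3)$. Each depth $1,\dots,h$ occurs twice, so \eqref{concl} gives \eqref{step} and
$$\sS_i\le\delta(i)+\frac{h-1}2+\varepsilon\le\frac{3h}2+\varepsilon,\qquad\sS\le h+\varepsilon .$$
This completes the proof.

\subsection{Proof of Theorem \ref{degree}}

Since $d^{T-1}<N$, we have $\sum_{k<T}d^k<2N$.

\medskip\noindent
$(i)$ At most $1+d+\dots+d^k\le2d^k$ agents $j$ satisfy $\rho(j,i)\le k$. Therefore
$$\bar\rho_i=\sum_{k\ge0}\frac{|\{j:\rho(j,i)>k\}|}N\ge\sum_{k<T}\Big(1-\frac{2d^k}N\Big)\ge T-4 .$$

\noindent
$(ii)$ Set $\lambda_1=d$ and $\lambda_2=\dots=\lambda_d=-1$. These numbers sum to one, and each nonempty subfamily has a nonzero integer sum.

Let $n=\lfloor N/d^{T-1}\rfloor\in\{1,\dots,d\}$. For every word $y$ of length $T-1$ over $\{1,\dots,d\}$, choose a partition $\mathscr P_y$ of $\{1,\dots,d\}$ into $n$ or $n+1$ blocks, each of size at most $\lceil d/n\rceil$. Do this so that there are $N$ blocks in total. The agents are the pairs $(y,J)$ with $J\in\mathscr P_y$. We say that $(y,J)$ \emph{owns} the words $ys$, $s\in J$. Every word of length $T$ has exactly one owner.

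For each letter $a$, agent $(x,J)$ gives weight $\lambda_a$ to the owner of $ax$. Weights given to the same agent are added. Then $A\one=\one$, the entries of $A$ are integers in $[-d,d]$, and the indegrees are at most $d$. If $n=d$, the outdegrees are at most $d$. Otherwise they are at most
$$\lceil d/n\rceil(n+1)\le d+n+(d-1)/n\le2d .$$

Starting from $(x,J)$ and following the letters $a_1,\dots,a_k$, with $k\ge1$, one reaches the owner of the first $T$ letters of $a_k\cdots a_1x$. For $k=T$ the endpoint does not depend on the start. Hence $A^T=\one\pi^\top$, where
$$\pi_{(y,J)}=\lambda_{y_1}\cdots\lambda_{y_{T-1}}\sum_{s\in J}\lambda_s\ne0 .$$
In particular, the network is strongly connected, and $|\pi_j|\le d^T\le dN$. Take $b_j=1/\pi_j$. Then $W_k=\one\one^\top$ for all $k\ge T$.

For $k<T$, the endpoint $(y,J)$ determines the letters that were followed. The entries of $A^k$ in its column are therefore $0$ or $\lambda_{y_1}\cdots\lambda_{y_k}$. So each row of $W_k$ has at most $d^k$ nonzero entries, all in $[-1,1]$. It follows that
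$$\sS_i\le\frac1N\sum_{k<T}(N+3d^k)\le T+6 .$$

\subsection{Proof of Theorem \ref{sgdthm}}

We compare the agents with a virtual sequence, as in the perturbed iterate method of \citet{Ma17}. Let
$$\bar x_t=x_0-\frac1N\sum_{s<t}\gamma_s\sum_jg_s^{(j)} .$$
Unrolling \eqref{sgd} and using $A\one=\one$ gives
\begin{equation}\label{dev}
x_t^{(i)}-\bar x_t=\frac1N\sum_{s<t}\gamma_s\sum_j\big(1-W_{t-1-s}(i,j)\big)g_s^{(j)} .
\end{equation}
Write $r_t=\E\|\bar x_t-\theta\|^2$, $v_t=\max_i\E\|x_t^{(i)}-\bar x_t\|^2$ and $m_t=\max(t_0,t-t_1)$, and put
$$V_t=r_0\prod_{s<t}\Big(1-\frac2{m_s}\Big)+\frac{16\sigma^2}{\mu^2Nm_t}.$$
Since $0\le m_{t+1}-m_t\le1$, we have
\begin{equation}\label{slow}
V_{t+1}\ge\Big(1-\frac2{m_t}\Big)V_t,\qquad\gamma_{t+1}\ge\Big(1-\frac2{m_t}\Big)\gamma_t,\qquad\frac{\gamma_t^2\sigma^2}N\le\frac{4V_t}{m_t}.
\end{equation}
We prove by induction that $r_t\le V_t$ and $v_t\le V_t/(4\kappa^2)$. Both hold at $t=0$, and together they imply $\E\|x_t^{(i)}-\theta\|^2\le\frac94V_t$.

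Suppose they hold at time $t$. For large $C_0$ we have $\gamma_t\le1/L$, so the map $x\mapsto x-\gamma_t\nabla f(x)$ contracts distances by a factor $1-\gamma_t\mu$. The average of the vectors $\nabla f(x_t^{(j)})$ differs from $\nabla f(\bar x_t)$ by at most $L\sqrt{v_t}$ in root mean square. By convexity of the square and \eqref{slow},
$$r_{t+1}\le(1-\gamma_t\mu)r_t+\gamma_t\mu\kappa^2v_t+\frac{\gamma_t^2\sigma^2}N
\le\Big(1-\frac8{m_t}+\frac2{m_t}+\frac4{m_t}\Big)V_t\le V_{t+1}.$$

Now suppose both bounds hold at all times $s<t$. In \eqref{dev}, split each $g_s^{(j)}$ into its conditional mean and a noise term. The conditional mean has root mean square at most $\frac32L\sqrt{V_s}$, and the noise terms are orthogonal. With $\epsilon_k=9(1+1/\Lambda)^{-k}$, assumption \eqref{lat} gives
$$\sqrt{v_t}\le\frac32L\sum_{s<t}\epsilon_{t-1-s}\,\gamma_s\sqrt{V_s}+\frac\sigma{\sqrt N}\Big(\sum_{s<t}\epsilon_{t-1-s}^2\,\gamma_s^2\Big)^{1/2}.$$
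Let $\chi=(1-2/t_0)^{-2}$. By \eqref{slow}, $\gamma_s\sqrt{V_s}\le\chi^{t-s}\gamma_t\sqrt{V_t}$ and $\gamma_s^2\le\chi^{t-s}\gamma_t^2$. If $t_0\ge20\Lambda$, then $(1+1/\Lambda)/\chi\ge1+3/(5\Lambda)$. So both $\sum_k\epsilon_k\chi^{k+1}$ and $\sum_k\epsilon_k^2\chi^{k+1}$ are $\mathrm O(\Lambda)$. Consequently,
$$\sqrt{v_t}\le C\Big(\frac{\kappa\Lambda}{t_0}+\sqrt{\frac\Lambda{t_0}}\Big)\sqrt{V_t}\le\frac{\sqrt{V_t}}{2\kappa}$$
when $C_0$ is large enough. This closes the induction.

Finally, let $t\ge2t_1$, so that $m_t=t-t_1\ge t/2$. In the definition of $V_t$, the factors with $s<t_1$ have product at most $\exp(-2t_1/t_0)\le(Nt_0)^{-2}$. Since $1-2/m\le m^2/(m+1)^2$, the factors with $t_1+t_0\le s<t$ have product at most $(t_0/m_t)^2$. Hence
$$V_t\le\frac{2\,(r_0+16\sigma^2/\mu^2)}{Nt},$$
and multiplying by $9/4$ gives the theorem.

\end{document}
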